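# How Much Is Diversity Rewarded When a Shared Policy Can Randomize? A Worst-Case log log N Law for One-Shot Additive Task Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Amir, Bettini and Prorok (2026) use the curvature of the reward to decide when $N$ agents, dividing their effort among $M$ tasks, gain from behaving differently. Their baseline is a team whose members all make the same allocation. Agents that share a stochastic policy can do better, because private coin flips break their symmetry. We ask how large the advantage of heterogeneity can be against such agents. We study the one-shot, observation-free game with divisible efforts, in which the reward is a sum of non-negative, symmetric, non-decreasing task scores. We prove that the worst-case ratio between the best heterogeneous team and the best shared policy is $\min\{M,\log_2\log_2N\}$, up to a large absolute additive constant. The lower bound is explicit. For $N\ge2^{2^{M+4}}$, we construct smooth scores for which specialists complete all $M$ tasks, while no shared policy completes more than one in expectation. Schur-convexity, the property known to reward diversity, cannot produce this effect: with Schur-convex scores the ratio is at most $4$, and with convex scores its supremum is exactly $2$.

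## 1 Introduction

The designer of a cooperative team must decide whether its agents should run one policy or many. Sharing a policy makes training cheaper, but it removes the ability to hand out roles. To make this choice, it helps to know how much reward the roles can be worth.

Amir, Bettini and Prorok (2026) study this issue in *multi-agent task allocation*. Each agent splits a unit of effort among $M$ tasks. An inner aggregator turns the efforts spent on a task into a score, and an outer aggregator combines the scores. They compare the best allocation, of value $R_{\mathrm{het}}$, with the best allocation in which all agents act identically, of value $R_{\mathrm{hom}}$. Schur-concave inner aggregators give no gain. Strictly Schur-convex ones give a positive gain, provided that the outer aggregator is strictly increasing and some optimal homogeneous allocation uses two or more tasks. The gain can be large: for inner $\max$, outer mean and $N\ge M$, the two values differ by a factor $M$.

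Much of this gain is available without roles. In their discrete game with $N=M=4$, inner $\max$ and outer mean, we have $R_{\mathrm{het}}=1$ and $R_{\mathrm{hom}}=1/4$. Four agents who each pick a task uniformly at random earn $175/256\approx0.68$. These agents behave differently, so there is no conflict with the curvature theory, but they need only one policy. Let $R_{\mathrm{sh}}$ be the best expected reward of a shared stochastic policy. We ask: how far can the separation between $R_{\mathrm{het}}$ and $R_{\mathrm{hom}}$ be strengthened to one between $R_{\mathrm{het}}$ and $R_{\mathrm{sh}}$? We answer this for the one-shot game with an additive reward and non-negative, symmetric, non-decreasing scores (Table 1).

| Task scores | Worst $R_{\mathrm{het}}/R_{\mathrm{hom}}$, for $N\ge M$ | Worst $R_{\mathrm{het}}/R_{\mathrm{sh}}$ |
|---|---|---|
| Schur-concave | $1$ | $1$ |
| Convex | $M$ | $2$ (supremum over $N,M$) |
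| Schur-convex | $M$ | between $2$ and $4$ (supremum over $N,M$) |
| No curvature assumption | $M$ | $\min\{M,\log_2\log_2N\}\pm O(1)$ |

*Table 1: The value of heterogeneity when the reward is the sum of the task scores. The middle column and the first row follow from Amir et al. (2026).*

**Rewards That Defeat Randomization.** For $N\ge2^{2^{M+4}}$, we construct smooth scores with $R_{\mathrm{het}}=M$ and $R_{\mathrm{sh}}=R_{\mathrm{hom}}=1$ (Theorem 3.1). This is the largest ratio that $M$ tasks allow, and randomization recovers none of it. With more agents, a ratio above $M-1$ is possible even when all tasks use the same aggregator (Theorem 3.2).

**A Matching Shared Policy.** A doubly exponential number of agents is necessary. Every reward in our class satisfies $R_{\mathrm{het}}\le(\log_2\log_2N+O(1))R_{\mathrm{sh}}$, whatever the number of tasks (Theorem 3.3). The proof needs no continuity or curvature.

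**The Role of Curvature.** If the scores are Schur-convex, a shared policy earns at least a quarter of the optimum (Theorem 3.5). Thus the rewards that most strongly require distinct policies lie outside both classes of the curvature test.

### 1.1 Related Works

**Parameter Sharing.** Fu et al. (2022) show that a shared policy earns at most half of the optimum in the XOR game. They also study its $N$-agent extension, the permutation game, which pays only when all agents choose different actions. Its reward is not additive across tasks, and sharing loses an exponential factor there (see Section 3). Emmons et al. (2022) prove that locally optimal symmetric profiles of symmetric common-payoff games are Nash equilibria. Sudhakara and Nayyar (2023) observe that randomization can improve symmetric team strategies. These works do not determine the worst-case loss for additive task allocation.

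**Large Teams and Independent Rounding.** Replacing an asymmetric profile by independent samples from it is a classical idea (Cabral, 1988). Sanjari, Saldi and Yüksel (2023) show that symmetric, independently randomized policies are optimal for suitably regular exchangeable teams with infinitely many agents. For monotone submodular objectives, independence loses at most a factor $e/(e-1)$ (Agrawal et al., 2010). Our scores need not be submodular or uniformly regular in $N$. In this generality, the only earlier bounds we know of are the two elementary ones in Section 2, which are $M$ and $O(N)$.

**Rearrangement and Rounding Tools.** Our upper bound uses three familiar ideas. The first is to balance the row sums of a matrix by rearranging its columns (Coffman and Yannakakis, 1984; Hsu, 1984). The second is to round at a vertex of a polytope (Beck and Fiala, 1981). The third is to discard demands at random to make room for the rest, as in contention resolution (Chekuri, Vondrák and Zenklusen, 2014). We prove the versions we need.

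## 2 Problem Setting

We use the model of Amir et al. (2026), with $N,M\ge2$. Agent $i$ chooses a row $(r_{i1},\dots,r_{iM})$ in
$$\Delta=\Big\{y\in\mathbb R_{\ge0}^M:\ \textstyle\sum_jy_j\le1\Big\}.$$
The rows form a matrix $\mathbf A$ with columns $\mathbf a_1,\dots,\mathbf a_M$. The team earns $R(\mathbf A)=U(T_1(\mathbf a_1),\dots,T_M(\mathbf a_M))$. Throughout, each inner aggregator $T_j:[0,1]^N\to[0,\infty)$ is Borel, symmetric and coordinate-wise non-decreasing.

**Additive Rewards.** We call the reward *additive* if $U(y)=\sum_j\psi(y_j)$ for a non-decreasing $\psi:[0,\infty)\to[0,\infty)$. The function $\psi$ may have any curvature, so this covers the sum, the mean and all power-sums with positive exponent. Replacing $T_j$ by $\psi\circ T_j$ preserves our assumptions, and also preserves Schur-convexity. Our proofs therefore take $U$ to be the sum.

**Three Kinds of Team.** Let $R_{\mathrm{het}}$ be the supremum of $R$ over all allocations, and $R_{\mathrm{hom}}$ its supremum over allocations with identical rows. A *shared policy* is a probability distribution $\mu$ on $\Delta$. It generates a random matrix $\mathbf X$, with columns $X_1,\dots,X_M$, whose rows are independent samples from $\mu$. We define
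$$R_{\mathrm{sh}}=\sup_\mu\mathbb E\,R(\mathbf X).$$
Then $R_{\mathrm{hom}}\le R_{\mathrm{sh}}\le R_{\mathrm{het}}$. A random seed common to all agents would only average over choices of $\mu$, and would not increase $R_{\mathrm{sh}}$. Our object of study is
$$\Gamma(N,M)=\sup R_{\mathrm{het}}/R_{\mathrm{sh}},$$
where the supremum is over additive rewards with $R_{\mathrm{sh}}>0$.

**Elementary Bounds.** When $U$ is the sum, sending every agent to task $j$ shows that
$$T_j(\mathbf a_j)\le T_j(1,\dots,1)\le R_{\mathrm{hom}}.\tag{1}$$
Hence $\Gamma(N,M)\le M$. Alternatively, each agent can copy a uniformly random row of $\mathbf A$. After sorting, a sampled column dominates the original one whenever the sampled ranks form a parking function. This has probability $(N+1)^{N-1}/N^N\ge2/(N+1)$ (Konheim and Weiss, 1966), which gives $\Gamma(N,M)\le(N+1)/2$.

## 3 Analysis

We first show that the bound $M$ can be attained. All proofs are in Appendix A.

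**Theorem 3.1 (Maximal Gain Against Every Shared Policy).** *Let $N\ge2^{2^{M+4}}$ and let $U$ be the sum. There are infinitely differentiable inner aggregators $T_1,\dots,T_M$ with values in $[0,1]$ such that*
$$R_{\mathrm{het}}=M\qquad\text{and}\qquad R_{\mathrm{sh}}=R_{\mathrm{hom}}=1.$$

The idea is that a specialist for one task is nearly absent from all the others. Task $j$ requires about $n_j$ agents at a certain level of specialization. Every other task tolerates only slightly more than that many near-absences. For task $j$ to succeed together with another task, the number of its specialists must fall in a window of width about $n_{j-1}$. A team with roles hits the window exactly. Independent agents have fluctuations of order $\sqrt{n_j}$, so they usually miss it once $n_j\gg n_{j-1}^2$. Each further task therefore squares the number of agents.

This argument alone would leave $R_{\mathrm{sh}}$ slightly above $1$. To obtain equality, we give each task two levels of specialization. We then show that the chance of completing several tasks is always offset by the chance of completing none.

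The effect does not depend on the tasks being different.

**Theorem 3.2 (A Common Inner Aggregator).** *Let $N\ge M^{2^{M+3}}$ and let $U$ be the sum. There is one infinitely differentiable inner aggregator $T$ with values in $[0,1]$ such that, for $T_1=\dots=T_M=T$, we have $R_{\mathrm{het}}=M$ and $R_{\mathrm{sh}}\le1+1/M$. In particular, $R_{\mathrm{het}}/R_{\mathrm{sh}}>M-1$.*

For a suitable number of tasks, this gives a ratio of $(1-o(1))\log_2\log_2N$. Our next result shows that no construction improves on repeated squaring.

**Theorem 3.3 (A Shared Policy for Every Additive Reward).** *For every additive reward,*
$$R_{\mathrm{het}}\le(\log_2\log_2N)\,R_{\mathrm{hom}}+40000\,R_{\mathrm{sh}}.$$

To imitate an allocation reliably, a shared policy must supply more of each effort level than the allocation uses. A requirement of $n$ agents needs a margin of about $\sqrt{n\log n}$. We obtain this margin by giving up other tasks. The difficulty is that the budget freed in this way may sit in the wrong rows, since an agent who gives almost everything to one task has almost no room for anything else. We show that this obstruction only has to be checked at $\log_2\log_2N$ scales, and that each scale costs one task. Apart from a constant number of further tasks, the rest fall into a constant number of groups. For each group, some shared policy recovers a constant fraction of its value.

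**Corollary 3.4 (The Worst-Case Ratio).** *For all $N,M\ge2$,*
$$\min\{M,\ \log_2\log_2N-5\}\ \le\ \Gamma(N,M)\ \le\ \min\{M,\ \log_2\log_2N+40000\}.$$

We now return to curvature. A vector $x$ *majorizes* $y$ if they have the same sum and, for every $k$, the $k$ largest entries of $x$ sum to at least as much as those of $y$. A function $T$ is *Schur-convex* if $T(x)\ge T(y)$ whenever $x$ majorizes $y$. Such a score never objects to concentrating effort in fewer agents. This removes the limit on near-absences that drives Theorem 3.1.

**Theorem 3.5 (Bounded Gain for Schur-Convex Inner Aggregators).** *Let the reward be additive.*

1. *If every $T_j$ is Schur-convex, then $R_{\mathrm{het}}\le4R_{\mathrm{sh}}$.*
2. *If $U$ is the sum and every $T_j$ is convex, then $R_{\mathrm{het}}\le2R_{\mathrm{sh}}$. The same bound holds for arbitrary $T_j$ in the discrete game, where both kinds of team are restricted to $r_{ij}\in\{0,1\}$.*
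3. *The constant $2$ cannot be lowered in either case, even for $M=2$ and $T_1=T_2$.*

Part 1 covers the convex-inner, concave-outer sum-form rewards that Amir et al. (2026) single out as favoring heterogeneity.

**Other Outer Aggregators.** Theorem 3.3 and part 1 of Theorem 3.5 extend to any $U$ that is a pointwise supremum of functions $\sum_j\psi_j(y_j)$, with each $\psi_j$ non-negative and non-decreasing. Apply the theorem to the scores $\psi_j\circ T_j$ and take the supremum. This includes $\max$ and the power means with exponent at least $1$.

Some restriction on $U$ is necessary. Let $N=M$ and $U=\min$, and let $T(x)$ be the indicator that some $x_i$ equals $1$. This is the permutation game of Fu et al. (2022). Here $R_{\mathrm{het}}=1$, while the AM–GM inequality gives $R_{\mathrm{sh}}=N!/N^N$.

## 4 Discussion

Curvature explains when agents should behave differently. For additive rewards with Schur-convex scores, one stochastic policy already captures a constant fraction of the optimum. An unbounded advantage for distinct policies is nevertheless possible. In our construction it comes from tasks that need both extreme specialists and a small contribution from almost everyone else. Its worst-case growth is $\log_2\log_2N$, with leading constant one.

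These results concern optimal values in a one-shot game. They do not address learning dynamics, or observations from which agents can infer roles. The additive constant in Theorem 3.3 is large and has not been optimized, so that theorem describes a growth rate rather than a numerical guarantee for small teams. The scores in Theorems 3.1 and 3.2 are smooth but steep, since they distinguish efforts as small as $(2M)^{-2M}$. We leave open the exact constant for Schur-convex scores, which lies between $2$ and $4$.

## Appendix A Formal Analysis

We use the following standard facts. Let $Y$ be binomial with $N$ trials and mean $\lambda$, and let $n\ge1$ be an integer.

- **(F1)** Chernoff bounds. If $n\le\lambda$, then $\Pr[Y\le n]\le e^{-(\lambda-n)^2/(2\lambda)}$. If $n\ge\lambda$, then $\Pr[Y\ge n]\le e^{-(n-\lambda)^2/(2n)}$ and $\Pr[Y\ge n]\le(e\lambda/n)^n$.
- **(F2)** By Stirling's formula, $\Pr[Y=n]\le(\pi n)^{-1/2}$ for $n\le N/2$.
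- **(F3)** If $\lambda$ is an integer, then $\Pr[Y\ge\lambda]\ge1/2$ (Kaas and Buhrman, 1980).
- **(F4)** If $W_j$ are independent and centered, and $W_j$ lies in an interval of length $\beta_j$, then $\Pr[\sum_jW_j\ge z]\le\exp(-2z^2/\sum_j\beta_j^2)$ for $z>0$ (Hoeffding, 1963).

### A.1 Proof of Theorem 3.1

We begin with the lemma that offsets simultaneous successes by complete failures.

**Lemma A.1 (Two Windows).** *Let $n,h,\kappa$ be positive integers with $n\ge16\kappa^2h^2$ and $N\ge4n$. Let $(Z,Z'-Z,N-Z')$ be multinomial with $N$ trials and arbitrary cell probabilities. Define*
$$B=\{n\le Z<n+h,\ \ 2n\le Z'<2n+h\},$$
$$F=\{Z\ge n+h,\ Z'<2n\}\cup\{Z<n,\ Z'\ge2n+h\}.$$
*Then $\Pr[F]\ge\kappa\Pr[B]$.*

*Proof.* Let $p$ be the mass function of $(Z,Z')$. Take $(z,z')$ in the box defining $B$, and $d\in\{h,2h,\dots,\kappa h\}$. Both $(z+d,z'-d)$ and $(z-d,z'+d)$ lie in the region defining $F$. All the points obtained in this way are distinct. It therefore suffices to show that
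$$p(z+d,z'-d)+p(z-d,z'+d)\ge p(z,z').\tag{2}$$

Assume $p(z,z')>0$. The three cell counts at $(z,z')$ are at least $n$, $n/2$ and $n$, respectively. The two shifts change them by $\pm(d,-2d,d)$, and $d\le\sqrt n/4$. For integers $1\le b\le m$,
$$\frac{(m!)^2}{(m+b)!\,(m-b)!}=\prod_{i=1}^b\Big(1-\frac b{m+i}\Big)\ge1-\frac{b^2}m.$$
The cell probabilities cancel in the following ratio, so
$$\frac{p(z+d,z'-d)\,p(z-d,z'+d)}{p(z,z')^2}\ge\Big(1-\frac{d^2}n\Big)^2\Big(1-\frac{8d^2}n\Big)\ge1-\frac{10}{16}>\frac14.$$
The AM–GM inequality now gives (2). ∎

**The sizes.** Define recursively
$$h_j=1+2(n_1+\dots+n_{j-1}),\qquad n_j=4^{j+2}h_j^2.$$
Then $h_{j+1}=h_j+2n_j\le4n_j$. Hence $g_j=4^{j+4}h_j$ satisfies $g_1=2^{10}$ and $g_{j+1}\le g_j^2$. It follows that
$$4n_M\le g_M^2\le2^{10\cdot2^M}\le N.$$

**The tests.** For $q=1,\dots,2M$, let $\varepsilon_q=(2M)^{q-2M-1}$. For $x\in\mathbb R^N$, let
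$$H_q(x)=\#\{i:x_i\ge1-\varepsilon_q\},\qquad L_q(x)=\#\{i:x_i\le\varepsilon_q\}.$$
Put $k_{2j-1}=n_j+h_j-1$ and $k_{2j}=2n_j+h_j-1$. We say that $x$ *passes test $j$* if
$$H_{2j-1}(x)\ge n_j,\qquad H_{2j}(x)\ge2n_j,\qquad L_q(x)\le k_q\ \text{ for all }q.$$
The indicator $I_j$ of passing test $j$ is symmetric and non-decreasing.

**The heterogeneous team.** For each $j$, take $n_j$ agents of level $2j-1$ and $n_j$ agents of level $2j$. This uses fewer than $4n_M$ agents, and exactly $k_q$ of them have level at most $q$. An agent of level $q$ gives $1-\varepsilon_q/2$ to task $\lceil q/2\rceil$ and $\varepsilon_q/(2M-2)$ to each other task. The remaining agents give $1/M$ to every task.

Agents of level above $q$, and the remaining agents, give strictly more than $\varepsilon_q$ to every task. Thus $L_q(\mathbf a_j)\le k_q$. The agents of levels $2j-1$ and $2j$ meet the two conditions on $H$, with efforts strictly above the thresholds. Hence there is $\eta>0$ such that, for every $j$ and every $\xi\in[0,\eta]^N$, the vector $\mathbf a_j-\xi$ passes test $j$.

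Let $\xi$ have independent coordinates with a common $C^\infty$ density supported in $[0,\eta]$, and define
$$T_j(x)=\mathbb E\,I_j(x-\xi).$$
This function is smooth, symmetric and non-decreasing. It satisfies $0\le T_j\le I_j$ and $T_j(\mathbf a_j)=1$. So $R_{\mathrm{het}}=M$, and $R_{\mathrm{hom}}\ge1$ by (1).

**Shared policies.** Fix any $\mu$. An agent who gives at least $1-\varepsilon_q$ to one task gives at most $\varepsilon_q$ to every other. Hence $L_q(X_{j'})\ge H_q(X_j)$ for $j'\ne j$. If some column other than $X_j$ passes any test, it follows that
$$H_{2u-1}(X_j)<n_u+h_u\quad\text{and}\quad H_{2u}(X_j)<2n_u+h_u\qquad\text{for all }u.\tag{3}$$

Apply Lemma A.1 to $Z=H_{2j-1}(X_j)$ and $Z'=H_{2j}(X_j)$, with $(n,h,\kappa)=(n_j,h_j,2^j)$. Call the resulting events $B_j$ and $F_j$. Let $Y=\sum_jI_j(X_j)$.

If $I_j(X_j)=1$ and $Y\ge2$, then $B_j$ occurs, by (3). Therefore
$$Y\le\mathbf 1[Y\ge1]+\sum_j\mathbf 1[B_j].$$
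On $F_j$, one of $Z,Z'$ is too small for $X_j$ to pass test $j$. The other violates (3), so no other column passes a test. Thus $F_j$ implies $Y=0$, and
$$\mathbb E\,R(\mathbf X)\le\mathbb E\,Y\le\Pr[Y\ge1]+\sum_j2^{-j}\Pr[Y=0]\le1.$$
This proves $R_{\mathrm{sh}}=R_{\mathrm{hom}}=1$. ∎

### A.2 Proof of Theorem 3.2

Repeat the construction with $n_j=M^6h_j^2$. Now $g_j=4M^6h_j$ satisfies $g_1\le M^8$ and $g_{j+1}\le g_j^2$. Hence $4n_M\le g_M^2\le M^{2^{M+3}}\le N$.

Let $I=\max_uI_u$ and $T(x)=\mathbb E\,I(x-\xi)$. As before, $T$ is smooth, $T\le I$, and $R_{\mathrm{het}}=M$.

Fix a shared policy and let $Y=\sum_jI(X_j)$. If $Y\ge2$ and $X_j$ passes test $u$, then (3) gives
$$n_u\le H_{2u-1}(X_j)<n_u+h_u.$$
By (F2), each of these $M^2$ events has probability at most $h_u/\sqrt{n_u}=M^{-3}$. Since $Y$ is at most one plus the number of them that occur, $\mathbb E\,Y\le1+1/M$. ∎

### A.3 Proof of Theorem 3.3

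Fix an allocation $\mathbf A$. Write
$$v_j=T_j(\mathbf a_j),\qquad s_j=\sum_ir_{ij},\qquad c_j(x)=\#\{i:r_{ij}\ge x\}.$$
For a quantity indexed by tasks and a set $J$ of tasks, we write $v(J)=\sum_{j\in J}v_j$, and so on. For $n\ge1$, let
$$\ell(n)=1+\ln n,\qquad\sigma(n)=5\sqrt{n\,\ell(n)},\qquad\delta(n)=\min\{7/8,\ \sigma(n)/n\},$$
and put $\sigma(0)=0$. The function $\sigma$ is increasing, $\sigma(n)\le5n$, and $\delta$ is non-increasing.

We describe a shared policy by its *intensity* $\Lambda=N\mu$, a measure of total mass $N$ on $\Delta$.

**Lemma A.2 (Sufficient Margins).** *Fix a task $j$. Suppose that for every $x>0$ with $c=c_j(x)\ge1$, at least one of the following holds, where $n=N-c$:*

- *(a) $\Lambda\{y:y_j\ge x\}\ge c+\sigma(c)$;*
- *(b) $\Lambda\{y:y_j<x\}\le(1-\delta(n))\,n$, with the right side read as $0$ if $n=0$.*

*Then $\mathbb E\,T_j(X_j)\ge v_j/2$.*

*Proof.* Suppose that, for every positive entry $x$ of $\mathbf a_j$, at least $c_j(x)$ entries of $X_j$ are at least $x$. Then $X_j$ dominates $\mathbf a_j$ after sorting, so $T_j(X_j)\ge v_j$. We bound the probability that this condition fails at a given $x$, using (F1).

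Under (a), the probability is at most
$$\exp\Big(-\frac{\sigma(c)^2}{2(c+\sigma(c))}\Big)\le(ec)^{-2}.$$
Under (b), failure means that more than $n$ entries are below $x$. This has probability zero if $n=0$. Otherwise, the expected number of such entries is at most $n/8$ or at most $n-\sigma(n)$. The probability is then at most $(e/8)^{n+1}$ or $(en)^{-12}$, respectively.

Distinct entries $x$ give distinct values of $c$. The total failure probability is therefore at most
$$\sum_{c\ge1}(ec)^{-2}+\sum_{n\ge1}\big((e/8)^{n+1}+(en)^{-12}\big)<0.23+0.18<\tfrac12.\qquad∎$$

**Lemma A.3 (Packing Small Efforts).** *Consider finitely many finitely supported distributions on $[0,1/2]$ whose means sum to at most $1/2$. They have a coupling whose coordinates always sum to at most $1$.*

*Proof.* Choose a coupling that minimizes the expected square of the sum. Suppose that two atoms $y,y'$ satisfy $\sum_jy_j>\sum_jy'_j+1/2$. Some coordinate has $0<y_j-y'_j\le1/2$. Exchanging this coordinate between equal small masses of $y$ and $y'$ preserves the marginals and strictly decreases the objective, a contradiction. So every atom has a sum within $1/2$ of the smallest sum. The smallest sum is at most the mean, which is at most $1/2$. ∎

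**Lemma A.4 (Halving).** *Given $L$ non-negative weight functions on a finite set $J$, one can delete at most $L$ elements and split the rest into two parts, each with at most half of the weight of $J$ under every function.*

*Proof.* Consider the vectors $z\in[0,1]^J$ with $\sum_jz_j\omega_j=\omega(J)/2$ for every weight function $\omega$. This polytope contains $(1/2,\dots,1/2)$, so it has a vertex. A vertex has at most $L$ fractional coordinates. Delete these, and take the parts $\{j:z_j=0\}$ and $\{j:z_j=1\}$. ∎

**Ordering the specialists.** We say that task $j$ *leads* row $i$ if $r_{ij}>1/2$. Each row has at most one leader. Number the rows with a leader as $1,\dots,K$. Let row $i$ give $1-\epsilon_i$ to its leader $g(i)$, and choose the numbering so that $\epsilon_1\le\dots\le\epsilon_K$. For $0\le k\le K$, let
$$d_j(k)=\#\{i\le k:g(i)=j\},\qquad d_J(k)=\sum_{j\in J}d_j(k).$$
Note that $d_j(K)\le2s_j$. Put $\varphi(k)=2^{15}\sqrt k\,\ell(k)^3$.

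**Definition A.5 (Loose Set).** A set $J$ of tasks is *loose* if $s(J)\le N/24$ and, for every $1\le k\le K$,
$$d_J(k)\le k/48\qquad\text{or}\qquad k-d_J(k)\ge\varphi(k).$$

**Lemma A.6 (Serving a Loose Set).** *If $J$ is loose, then $v(J)\le44R_{\mathrm{sh}}$.*

*Proof.* We select a subset $S\subseteq J$ and build an intensity that satisfies Lemma A.2 for every task in $S$.

**Step 1: selecting tasks.** Place each of the $M$ tasks independently in $P_0$, $P_1$ or $P_2$, with probabilities $1/11$, $5/11$ and $5/11$. Let $S=J\cap P_0$. The tasks in $P_1$ and $P_2$ will give up their effort.

For $0\le t\le\lfloor\log_2N\rfloor$, let $f_j^t$ be the $2^t$-th smallest entry of $\mathbf a_j$, and let $D_i^t=\{j:r_{ij}<f_j^t\}$. Each task belongs to $D_i^t$ for fewer than $2^t$ rows $i$. Call row $i$ *$t$-liftable* if
$$f^t(D_i^t)\le\min\{f^t(P_1),f^t(P_2)\}.$$
Every row is $0$-liftable, because $D_i^0$ is empty. Let $t(i)$ be the largest $t$ for which row $i$ is $t$-liftable, and let $N_t=\#\{i:t(i)=t\}$.

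We claim that $\mathbb E\,N_t\le18\cdot2^t$. Fix $t$, drop the superscript, and put $W=f(P_1)$. If $f(D_i)>W$, then
$$\sum_{j\in D_i}\frac{2f_j}{f_j+W}\ge1.$$
Indeed, either some $j\in D_i$ has $f_j\ge W$, or every term is at least $f_j/W$. Summing over rows, the number of rows with $f(D_i)>W$ is at most $2^{t+1}\sum_{j:f_j>0}f_j/(f_j+W)$. For $f_j>0$, independence gives
$$\mathbb E\frac{f_j}{f_j+W}\le\mathbb E\frac{f_j}{f_j+f(P_1\setminus\{j\})}=\frac{11}5\,\mathbb E\Big[\frac{f_j}W;\ j\in P_1\Big].$$
The last expectations sum over $j$ to at most $1$. The same argument applies to $P_2$, so the expected number of rows that are not $t$-liftable is less than $9\cdot2^t$. A row with $t(i)=t$ is not $(t+1)$-liftable, unless $t=\lfloor\log_2N\rfloor$, in which case $N_t\le N<2^{t+1}$. This proves the claim.

Call the partition *good* if
$$\sum_t\frac{N_t}{2^t(t+1)^2}\le1000\tag{4}$$
and
$$\sum_j\sigma(d_j(k))\Big(\mathbf 1[j\in P_0]-\frac1{11}\Big)\le10\sqrt k\,\ell(k)\qquad\text{for all }1\le k\le K.\tag{5}$$
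The sum in (4) has mean less than $30$, so (4) fails with probability at most $0.03$. Since $\sum_j\sigma(d_j(k))^2\le25k\,\ell(k)$, fact (F4) shows that (5) fails at a given $k$ with probability at most $(ek)^{-8}$. These probabilities sum to less than $0.001$.

The partition is thus good with probability greater than $1-1/22$. For each $j\in J$, the probability that it is good and $j\in S$ is at least $1/11-1/22=1/22$. We may therefore fix a good partition with
$$v(S)\ge v(J)/22.$$

**Step 2: raising the smallest efforts.** For $i\le K$, define a row $b_i$ by
$$b_{ij}=\max\{r_{ij},f_j^{t(i)}\}\ \text{ for }j\in S,\qquad b_{ij}=0\ \text{ otherwise}.$$
Choose $P\in\{P_1,P_2\}$ with $g(i)\notin P$, and write $f=f^{t(i)}$ and $D=D_i^{t(i)}$. Since $S$ and $P$ are disjoint and $f(D)\le f(P)$,
$$\sum_{j\in S}(b_{ij}-r_{ij})\le f(S\cap D)\le f(D)-f(P\cap D)\le f(P\setminus D)\le\sum_{j\in P}r_{ij}.$$
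Hence $\sum_jb_{ij}\le\sum_{j\in S\cup P}r_{ij}$. In particular, $b_i\in\Delta$, and
$$\sum_jb_{ij}\le\epsilon_i\qquad\text{whenever }g(i)\notin S.\tag{6}$$

Let $\delta_i=\delta(2^{t(i)})$ and $w_i=1-\delta_i$. For $j\in S$, $x>0$ and $n=N-c_j(x)$, we claim that
$$\sum_{i\le K:\ b_{ij}<x}w_i\le(1-\delta(n))\,n.\tag{7}$$
A row in this sum has $r_{ij}<x$, so there are at most $n$ such rows. It also has $f_j^{t(i)}<x$, which implies $2^{t(i)}\le n$ and hence $\delta_i\ge\delta(n)$. This proves (7).

**Step 3: making extra specialists.** Call a row $i\le K$ *active* if $g(i)\in S$, and a *donor* otherwise. There are $m(k)=k-d_S(k)$ donors among the first $k$ rows. We show that
$$\sum_{j\in S}\sigma(d_j(k))+\sum_{i\le k}\delta_i\le m(k)\qquad\text{for all }1\le k\le K.\tag{8}$$

If $d_J(k)\le k/48$, the left side is at most $5k/48+7k/8=47k/48\le m(k)$.

Otherwise $m(k)\ge\varphi(k)$, because $J$ is loose. Multiplying (5) by $11/10$ and using $\sigma(d)\le5d$ gives
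$$\sum_{j\in S}\sigma(d_j(k))\le\frac1{10}\sum_{j\notin P_0}\sigma(d_j(k))+11\sqrt k\,\ell(k)\le\frac{m(k)}2+11\sqrt k\,\ell(k).$$
In $\sum_{i\le k}\delta_i$, the rows with $2^{t(i)}>k$ contribute at most $\sigma(k)$ in total. By (4), the other rows contribute at most
$$\sum_{t:\,2^t\le k}N_t\frac{\sigma(2^t)}{2^t}\le1000(1+\log_2k)^2\sigma(k)\le2250\,\ell(k)^2\sigma(k).$$
Since $11+5\cdot2251<2^{14}$, the left side of (8) is at most $m(k)/2+\varphi(k)/2\le m(k)$. This proves (8).

Give each donor $i'$ a supply $w_{i'}$. If the active row $i$ is the $d$-th row led by $g(i)$, give it a demand
$$\rho_i=\delta_i+\sigma(d)-\sigma(d-1).$$
Inequality (8) says that, among the first $k$ rows, total demand is at most total supply. Serving the active rows in order, we obtain amounts $\theta_{i'i}\ge0$, for donors $i'$ and active rows $i>i'$, such that
$$\sum_{i'}\theta_{i'i}=\rho_i,\qquad\sum_i\theta_{i'i}\le w_{i'}.$$

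Let $\mathbf e_j$ be the $j$-th unit vector. Define a measure $\Lambda_1$ by placing:

- mass $w_i$ on $b_i$, for each active row $i$;
- mass $\theta_{i'i}$ on $b_{i'}+(1-\epsilon_i)\mathbf e_{g(i)}$, for each donor $i'$ and active row $i>i'$.

Rows of the second kind lie in $\Delta$, by (6) and $\epsilon_{i'}\le\epsilon_i$.

The masses associated with an active row $i$ total $w_i+\rho_i=1+\sigma(d)-\sigma(d-1)$. They all lie on rows that give at least $1-\epsilon_i$ to task $g(i)$. For $j\in S$ and $x>1/2$, the rows with $r_{ij}\ge x$ are the first $c_j(x)$ rows led by $j$. Telescoping gives
$$\Lambda_1\{y:y_j\ge x\}\ge c_j(x)+\sigma(c_j(x))\qquad(j\in S,\ x>1/2).\tag{9}$$
In the same way, the total mass of $\Lambda_1$ is
$$|\Lambda_1|=\sum_{j\in S}\big(d_j(K)+\sigma(d_j(K))\big)\le12\,s(S)\le N/2.$$

**Step 4: filling the remaining mass.** For $j\in S$, let $Y_j$ be the finitely supported random variable in $[0,1/2]$ with
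$$\Pr[Y_j\ge x]=\min\{1,\ 12c_j(x)/N\}\qquad(0<x\le1/2).$$
Since $\int_0^1c_j(x)\,dx=s_j$, the means sum to at most $12s(S)/N\le1/2$. Lemma A.3 gives a distribution $\nu$ on $\Delta$ with these marginals, where coordinates outside $S$ are set to zero. Put
$$\Lambda=\Lambda_1+(N-|\Lambda_1|)\,\nu.$$

We check Lemma A.2 for $j\in S$ and $c=c_j(x)\ge1$.

- If $x>1/2$, then (a) follows from (9).
- If $x\le1/2$ and $12c\le N$, then $\Lambda\{y:y_j\ge x\}\ge(N/2)(12c/N)=6c\ge c+\sigma(c)$. So (a) holds.
- If $x\le1/2$ and $12c>N$, then $\nu\{y:y_j<x\}=0$. Every row in the definition of $\Lambda_1$ dominates the row $b_i$ from which it was built, and the rows built from $b_i$ have total mass at most $w_i$. So (b) follows from (7).

As all scores are non-negative, the policy $\Lambda/N$ earns at least $v(S)/2\ge v(J)/44$. ∎

**Proof of Theorem 3.3.** It remains to partition almost all tasks into loose sets. For $u\ge1$, define checkpoints
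$$\tau_u=2^{100+2^u+7u}.$$
We have $\ell(\tau_{u+1})\le107+2^{u+1}+7u\le2^{u+6}$. Therefore
$$\log_2\varphi(\tau_{u+1})\le15+\frac{107+7u}2+2^u+3(u+6)\le99+2^u+7u,$$
which gives
$$\varphi(\tau_{u+1})\le\tau_u/2.\tag{10}$$
At most $\log_2\log_2N$ checkpoints satisfy $\tau_u\le K$. Apply Lemma A.4 to the set of all tasks, with the weight function $j\mapsto d_j(\tau_u)$ for each of these checkpoints. This deletes at most $\log_2\log_2N$ tasks and leaves two parts.

Next, halve each part for seven further rounds, using the $111$ weight functions
$$j\mapsto s_j\qquad\text{and}\qquad j\mapsto d_j(\min\{2^a,K\}),\quad a=0,\dots,109.$$
This takes $254$ applications of Lemma A.4. It deletes at most $254\cdot111=28194$ more tasks and leaves $256$ parts.

Each final part $J$ is loose. First, $s(J)\le N/128$. Now let $1\le k\le K$.

- If $k\le\tau_1=2^{109}$, choose $a$ with $k\le2^a<2k$. Then $d_J(k)\le2^a/128<k/48$.
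- Otherwise $\tau_u\le k<\tau_{u+1}$ for some $u$. The first halving and (10) give
$$k-d_J(k)\ge\tau_u-d_J(\tau_u)\ge\tau_u/2\ge\varphi(\tau_{u+1})\ge\varphi(k).$$

We bound each deleted task by (1), and each final part by Lemma A.6:
$$R(\mathbf A)\le(\log_2\log_2N+28194)R_{\mathrm{hom}}+256\cdot44\,R_{\mathrm{sh}}\le(\log_2\log_2N)R_{\mathrm{hom}}+40000R_{\mathrm{sh}}.$$
Taking the supremum over $\mathbf A$ completes the proof. ∎

### A.4 Proof of Corollary 3.4

The upper bound follows from (1) and Theorem 3.3. For the lower bound, let
$$M'=\min\{M,\lfloor\log_2\log_2N\rfloor-4\}.$$
If $M'\le1$, then $\Gamma(N,M)\ge1\ge M'$. Otherwise, apply Theorem 3.1 to $M'$ tasks and give the other tasks score zero. In both cases $\Gamma(N,M)\ge M'\ge\min\{M,\log_2\log_2N-5\}$. ∎

### A.5 Proof of Theorem 3.5

A *job* consists of a row in $\Delta$ and a positive integer demand $d$. It is *met* if at least $d$ agents play that row. Suppose that a collection of jobs has total demand at most $N$. Let each agent choose each job with probability $d/N$, and play the zero row otherwise. By (F3), every job is then met with probability at least $1/2$.

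**Part 1.** Fix $\mathbf A$, and let $s_j$ be its column sums. The column $\mathbf a_j$ is majorized by the vector consisting of $\lfloor s_j\rfloor$ ones, the fractional part of $s_j$, and zeros. By Schur-convexity and monotonicity, task $j$ earns at least $T_j(\mathbf a_j)$ in each of two cases:

- $s_j>1$, and $\lceil s_j\rceil$ agents give it effort $1$;
- $s_j\le1$, and some agent gives it effort $s_j$.

For each task with $s_j>1$, create a *large* job with row $\mathbf e_j$ and demand $\lceil s_j\rceil$. Put the other tasks into bundles of total effort at most $1$, merging bundles for as long as possible. Each bundle becomes a job of demand $1$, whose row gives $s_j$ to each of its tasks.

At most one bundle has total effort at most $1/2$. Every other job has demand strictly less than twice its total effort. The total demand is an integer, so it is at most $2N$.

We split the jobs into two groups, each of demand at most $N$. Write the demands of the large jobs as $m_1+1\ge m_2+1\ge\dots$, with $m_i\ge1$. Since $\lceil s_j\rceil-1<s_j$, we have $\sum_im_i\le N-1$.

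If $\sum_im_i<(N-1)/2$, all large jobs fit in one group, because $m_i+1\le2m_i$. Otherwise, let the first group be the shortest prefix with $m_1+\dots+m_t\ge(N-1)/2$. The remaining large jobs have demand at most $N-1$ and form the second group. If $t=1$, the first group has demand $m_1+1\le N$. If $t\ge2$, let $E=m_1+\dots+m_{t-1}$. Then $2E\le N-2$ and $m_t+t-2\le E$, so the first group has demand
$$E+m_t+t\le2E+2\le N.$$
In all cases, the jobs of demand $1$ fit into the remaining capacity, since the total demand is at most $2N$.

The tasks in one of the two groups carry at least half of $R(\mathbf A)$. Sampling the jobs of that group earns at least $R(\mathbf A)/4$.

**Part 2.** In a discrete allocation, each task with $s_j\ge1$ defines a job with row $\mathbf e_j$ and demand $s_j$. The total demand is at most $N$, so a single group suffices and the resulting discrete policy earns at least $R(\mathbf A)/2$. If $U$ is the sum and the $T_j$ are convex, then $R$ is convex on $\Delta^N$. It is therefore maximized at a vertex, which is a discrete allocation.

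**Part 3.** Let $N=2n$ and $M=2$, let $U$ be the sum, and give both tasks the score
$$T(x)=\max\{0,\ x_{(1)}+\dots+x_{(n)}-n+1\},$$
where $x_{(1)}\ge\dots\ge x_{(N)}$ are the sorted entries. This function is convex, symmetric and non-decreasing. On binary vectors, it is the indicator that at least $n$ entries equal $1$. Thus $R_{\mathrm{het}}=2$.

Given any shared policy, let each agent round its row $y$ independently, to $\mathbf e_j$ with probability $y_j$ and to zero otherwise. By Jensen's inequality, this does not decrease the expected reward. After rounding, both tasks succeed only if exactly $n$ agents choose the first one. By (F2),
$$R_{\mathrm{sh}}\le1+(\pi n)^{-1/2}$$
in both the continuous and the discrete game. The ratio $R_{\mathrm{het}}/R_{\mathrm{sh}}$ therefore tends to $2$ as $n\to\infty$. ∎
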